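\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\MI}{\mathsf I}
\newcommand{\fm}{\mathfrak m}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
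\DeclareMathOperator{\divr}{div}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Global Stability of the Fisher Information Rate\\ via Pairwise Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder changes the denoising problem that a diffusion model has to solve. Gu, Mardani, Lee, Zou and Lerman measure this change through the Fisher Information Rate (FIR), and bound it when the data lie in a single ball of radius comparable to the noise level $\sqrt\tau$. We remove this restriction. Our bound holds for arbitrary data distributions, at every noise level, and for nonsmooth encoders that do not fold the data. It involves only the distortion of pairwise distances and an effective dimension $\fm$, with constants independent of the data and latent dimensions. For a smooth encoder on a manifold, with tangential distortion $\delta$ and curvature $\kappa$, the normalized FIR changes by the dimension gap plus $O(\fm^2\delta+\fm^3\kappa^2\tau)$. Curvature therefore enters quadratically, whereas the local bound is linear in $\kappa\sqrt\tau$. We obtain corresponding bounds for the Fisher Information and all of its derivatives in $\tau$, and we construct examples showing that each term has the optimal order.
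\end{abstract}

\section{Introduction}\label{sec:intro}

Many diffusion models are trained on the output of a fixed encoder \cite{rombach}. Their performance depends strongly on that encoder, a phenomenon known as \emph{diffusability} \cite{skorokhodov}. It is natural to ask which properties of an encoder guarantee that denoising in the latent space behaves like denoising in the data space.

Gu, Mardani, Lee, Zou and Lerman \cite{gu} made this question quantitative. They write the rate of change of the Minimum Mean Squared Error (MMSE) in terms of the Fisher Information (FI) $\cI$ and the Fisher Information Rate (FIR) $\cR$. Their main results compare the FIR of a law $\mu$ on $\R^D$ with that of its encoding $\mu_Z$ on $\R^d$, after both are smoothed with noise of variance $\tau$. If $\mu$ lies on a manifold and \emph{inside one ball} $B(x_0,r\sqrt\tau)$, they prove
\begin{equation}\label{eq:old}
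\Bigl|\tau^2\bigl[\cR(\mu_\tau)-\cR(\mu_{Z,\tau})\bigr]-(D-d)\Bigr|\le C\bigl(\delta_{x_0}+\kappa\sqrt\tau\bigr).
\end{equation}
Here $\delta_{x_0}$ is the tangential distortion at $x_0$, and $\kappa$ combines the curvatures of the encoder and the manifold. The constant depends on $r$, $D$ and $d$, among other parameters.

For a fixed distribution, this hypothesis holds only when the noise is about as large as the whole data set. At lower noise, \eqref{eq:old} describes truncated pieces of $\mu$. Since the FIR is nonlinear in $\mu$, the estimates for the pieces cannot simply be summed.

We prove a bound for the full distribution. For every $\mu$ on the manifold, every bi-Lipschitz $C^2$ encoder with tangential distortion at most $\delta$, and every $\tau>0$, it gives
\begin{equation}\label{eq:new}
\Bigl|\tau^2\bigl[\cR(\mu_\tau)-\cR(\mu_{Z,\tau})\bigr]-(D-d)\Bigr|\le C\bigl(\fm^2\delta+\fm^3\kappa^2\tau\bigr).
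\end{equation}
Now $C$ depends only on the bi-Lipschitz constant. The effective dimension $\fm$ is $O(1+r^2)$ in the setting of \eqref{eq:old}, and it is $O(m)$ at small noise on an $m$-dimensional manifold.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Global Stability:} Theorem~\ref{thm:main} bounds the change in FI, in FIR and in every higher derivative by the distortion of pairwise distances. It requires no localization, manifold, density, moment condition or differentiability.
\item \textbf{Geometric Consequences:} We deduce \eqref{eq:new}, extend the linear stability theorem of \cite{gu} to all noise levels, and recover \eqref{eq:old} with a dimension-free constant (\S\ref{sec:geometry}).
\item \textbf{Matching Lower Bounds:} The powers of $\fm$ are optimal at every order of differentiation, and so is the dependence on each source of distortion (\S\ref{sec:sharp}).
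\end{enumerate}

\section{Background}\label{sec:background}

\textbf{Gaussian Smoothing and Fisher Geometry.}
Let $\nu$ be a Borel probability measure on $\R^k$ and $\phi_\tau$ the density of $\mathcal N(0,\tau I_k)$. The smoothed law $\nu_\tau$ has density $p_\tau=\nu*\phi_\tau$. Its FI and FIR are
\[
\cI(\nu_\tau)=\int\|\nabla\log p_\tau\|^2p_\tau,\qquad
\cR(\nu_\tau)=-\partial_\tau\cI(\nu_\tau)=\int\|\nabla^2\log p_\tau\|_F^2\,p_\tau .
\]
The last identity is classical; see \cite[Proposition~2.1]{gu}. Let $X\sim\nu$ and $Y=X+\sqrt\tau G$, where $G$ always denotes an independent standard Gaussian vector. Write $\MMSE(\nu,\tau)=\EE\Tr\Cov(X\mid Y)$, and let $\MI(\nu,\tau)$ be the mutual information of $X$ and $Y$. Tweedie's formula and the I-MMSE identity \cite{gsv} state that
\begin{equation}\label{eq:immse}
\cI(\nu_\tau)-\frac k\tau=-\frac{\MMSE(\nu,\tau)}{\tau^2}=2\,\partial_\tau\MI(\nu,\tau).
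\end{equation}
We use the second equality only for boundedly supported $\nu$.

\textbf{Removing the Ambient Dimension.}
For $n\ge0$, define
\[
\cF_n(\nu,\tau):=(-1)^n\tau^{n+1}\,\partial_\tau^n\Bigl[\cI(\nu_\tau)-\frac k\tau\Bigr].
\]
The first two of these contain the quantities studied in \cite{gu}:
\begin{equation}\label{eq:F01}
\cF_0=\tau\cI-k,\qquad \cF_1=\tau^2\cR-k,\qquad \partial_\tau\MMSE=\cF_1-2\cF_0 .
\end{equation}
By \eqref{eq:immse}, $\cF_n$ is unchanged by affine isometric embeddings $\R^k\to\R^{k'}$, and
\begin{equation}\label{eq:scale}
\cF_n\bigl((\theta\,\Id)_\#\nu,\tau\bigr)=\cF_n(\nu,\tau/\theta^2),\qquad\theta>0.
\end{equation}

\textbf{The Linear Baseline.}
For data of intrinsic dimension $m$, the relative FIR deviations of \cite{gu} are
\[
\cD_\cR(\tau)=\left|1-\frac{\cR(\mu_\tau)}{\cR(\mu_{Z,\tau})}\right|,\qquad
\cD_\cR^{\rm sc}(\tau)=\left|1-\frac{d-m}{D-m}\,\frac{\cR(\mu_\tau)}{\cR(\mu_{Z,\tau})}\right|.
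\]
Suppose that $\mu$ lies in a ball of radius $R$ in an $m$-dimensional subspace, on which the encoder is linear with distortion $\delta<1$. For $\tau\ge R^2$, \cite[Theorem~3.3]{gu} gives $\cD_\cR\le C_m\delta$ when $m=d=D$, and $\cD_\cR^{\rm sc}\le C_m\bigl(\frac{D-d}{D-m}+(d-m)\delta\bigr)$ when $m<d\le D$.

\textbf{Standing Conventions.}
Throughout, $\mu$ is a Borel probability measure on $\R^D$, the encoder $E:\R^D\to\R^d$ is Borel, and $\mu_Z=E_\#\mu$. For two points $x,x'$ we abbreviate
\[
r_X=\|x-x'\|,\qquad r_Z=\|E(x)-E(x')\|,\qquad \Delta(x,x')=r_Z^2-r_X^2 .
\]
Balls are closed. A \emph{manifold} $\cM\subset\R^D$ is an embedded $C^2$ submanifold of dimension $m\ge1$, without boundary, closed as a set, and with reach $\rho_\cM\in(0,\infty]$. The letters $C$ and $c$ denote positive constants that depend only on the indicated parameters.

\section{Analysis of Global Stability via Pairwise Distances}\label{sec:analysis}

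This section states the upper bounds and explains the argument. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Effective Dimension at a Given Noise Level}

Our notion of dimension compares the mass around a data point at two scales near $\sqrt\tau$.

\begin{definition}[Effective dimension]\label{def:dim}
For $s>0$, let $\Theta^\mu_s(x)=\int e^{-\|x-a\|^2/s}\,d\mu(a)$. For $K\ge1$ and $\tau>0$, set
\[
\dim_K(\mu,\tau):=1+\log\int\frac{\Theta^\mu_{K\tau}(x)}{\Theta^\mu_{\tau/K}(x)}\,d\mu(x)\ \ge1 .
\]
\end{definition}

Recall that a set $S$ has doubling dimension at most $m$ if each $S\cap B(a,R)$, $a\in S$, can be covered by at most $2^m$ balls of radius $R/2$ centered in $S$. The next proposition, proved in Appendix~\ref{app:dim}, bounds $\dim_K$ by familiar quantities.

\begin{proposition}[Bounds on the effective dimension]\label{prop:dim}
Let $K\ge1$, $m\ge1$, $\tau>0$ and $c_K=9+\log K$.
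\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $\supp\mu$ lies in a ball of radius $r\sqrt\tau$, then $\dim_K(\mu,\tau)\le1+4Kr^2$. If it has at most $N$ points, then $\dim_K(\mu,\tau)\le1+\log N$.
\item If $\supp\mu$ lies in an $m$-dimensional affine subspace, or has doubling dimension at most $m$, then $\dim_K(\mu,\tau)\le c_Km$.
\item Let $\supp\mu$ lie in an $m$-dimensional manifold $\cM$. Let $N_0\le\infty$ be the least number of balls of radius $\rho_\cM/4$, centered on $\cM$, that cover $\supp\mu$. Then $\dim_K(\mu,\tau)\le c_Km+\log N_0$. The term $\log N_0$ can be dropped if $256K\tau\min\{D,\log N_0\}\le\rho_\cM^2$.
\end{enumerate}
\end{proposition}

\subsection{Fisher Information Rate and Distance Distortion}

Noise of variance $\tau$ confuses data points up to a distance of order $\sqrt{\fm\tau}$. We ask the encoder to be bi-Lipschitz only above this length.

\begin{assumption}[\textbf{Coarse Bi-Lipschitz Encoding}]\label{ass:main}
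Fix $\tau>0$, $L\ge1$ and a number $\fm\ge\dim_{32L}(\mu,\tau)$, and put $\ell=\sqrt{\fm\tau}$. There is a Borel set $\Omega$ with $\mu(\Omega)=1$ such that
\begin{equation}\label{eq:coarse}
\frac1L\le\frac{\ell^2+r_Z^2}{\ell^2+r_X^2}\le L\qquad\text{for all }x,x'\in\Omega .
\end{equation}
\end{assumption}

An encoder with $r_X^2/L\le r_Z^2\le Lr_X^2$ satisfies \eqref{eq:coarse} at every $\tau$. Remark~\ref{rem:fold} shows that a global bound needs some condition of this kind.

\begin{theorem}[\textbf{Global Stability}]\label{thm:main}
Under Assumption~\ref{ass:main}, let $\eta:\Omega\to[0,\infty)$ be a Borel function with
\begin{equation}\label{eq:eta}
|\Delta(x,x')|\le\eta(x)\Bigl(\ell^2+\frac{r_X^4}{\ell^2}\Bigr)\qquad\text{for all }x,x'\in\Omega .
\end{equation}
For every $n\ge0$ there is a constant $C_{n,L}$, depending only on $n$ and $L$, such that
\begin{align}
\bigl|\cF_n(\mu,\tau)-\cF_n(\mu_Z,\tau)\bigr|&\le C_{n,L}\,\fm^{(n+3)/2}\,\|\eta\|_{L^2(\mu)},\label{eq:stab}\\
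|\cF_n(\mu,\tau)|+|\cF_n(\mu_Z,\tau)|&\le C_{n,L}\,\fm^{(n+2)/2}.\label{eq:size}
\end{align}
In particular,
\begin{align*}
\Bigl|\tau\bigl[\cI(\mu_\tau)-\cI(\mu_{Z,\tau})\bigr]-(D-d)\Bigr|&\le C_L\min\bigl\{\fm^{3/2}\|\eta\|_{L^2(\mu)},\ \fm\bigr\},\\
\Bigl|\tau^2\bigl[\cR(\mu_\tau)-\cR(\mu_{Z,\tau})\bigr]-(D-d)\Bigr|&\le C_L\min\bigl\{\fm^{2}\|\eta\|_{L^2(\mu)},\ \fm^{3/2}\bigr\}.
\end{align*}
\end{theorem}

The function $\eta$ measures the relative distortion of distances comparable to $\ell$. Condition~\eqref{eq:eta} tolerates much larger relative errors at shorter and at longer distances. Only the root mean square of $\eta$ enters the bound.

The proof has two main steps. First, we observe $(\sqrt{1-t}\,X,\sqrt t\,E(X))$ in Gaussian noise and let $t$ run from $0$ to $1$. The mutual information changes at the rate $\EE\Delta(X_1,X_2)/(4\tau)$, where $X_1$ and $X_2$ are two posterior samples. Second, we differentiate this expectation $n+1$ times in $\tau$. Direct differentiation would cost a factor $\sqrt{D+d}$ each time. We differentiate along a flow that dilates the observation about a smoothed denoiser, which lowers the cost to $\sqrt{\fm}$ (Lemma~\ref{lem:replica}).

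\subsection{Stability Theorems on Flat and Curved Supports}\label{sec:geometry}

The following consequences are proved in Appendix~\ref{app:cor}. We state them for the FIR and write
\[
\mathcal E(\tau):=\Bigl|\tau^2\bigl[\cR(\mu_\tau)-\cR(\mu_{Z,\tau})\bigr]-(D-d)\Bigr| .
\]

\begin{corollary}[\textbf{Linear Stability at All Noise Levels}]\label{cor:linear}
Let $\mu$ be supported in an $m$-dimensional subspace, on which $E$ is a linear map $A$ with $\|A^\top A-I_m\|_{\rm op}\le\delta<1$. Let $\supp\mu\subset B(0,R)$, where $R=\infty$ is allowed. Put $m_*=\min\{m,1+R^2/\tau\}$ and $\sigma^2=\Tr\Cov(\mu)/m$. There is an absolute constant $C$ such that, for every $\tau>0$, we have $\mathcal E(\tau)\le Cm_*^2\delta$ and:
\begin{itemize}[leftmargin=*]
\item if $m=d=D$ and $\sigma<\infty$, then $\displaystyle\cD_\cR(\tau)\le C\,\frac{m_*^2}{m}\Bigl(1+\frac{\sigma^2}\tau\Bigr)^2\delta$;
\item if $m<d\le D$, then $\displaystyle\cD^{\rm sc}_\cR(\tau)\le\frac{D-d+Cm_*^2\delta}{D-m}$.
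\end{itemize}
\end{corollary}

In the range $\tau\ge R^2$ treated in \cite{gu}, these bounds become $C\delta/m$ and $(D-d+C\delta)/(D-m)$.

\begin{corollary}[\textbf{Nonsmooth Encoders}]\label{cor:rough}
Let $\fm\ge\dim_{288}(\mu,\tau)$. Suppose that $|r_Z-r_X|\le\delta r_X+\epsilon$ on $\supp\mu$, with $0\le\delta\le1/2$ and $0\le\epsilon\le\sqrt{\fm\tau}$. Then, with an absolute constant $C$,
\[
\mathcal E(\tau)\le C\Bigl(\fm^2\delta+\fm^{3/2}\frac{\epsilon}{\sqrt\tau}\Bigr).
\]
\end{corollary}

For example, coordinatewise Leaky ReLU with slope $\alpha\in[1/2,1]$ is covered with $\delta=1-\alpha$ and $\epsilon=0$. For $\alpha<1$, this encoder lies outside the stability theorems of \cite{gu}.

\begin{corollary}[\textbf{Global Nonlinear and Curved Stability}]\label{cor:curved}
Let $\mu$ be supported on a manifold $\cM$, and let Assumption~\ref{ass:main} hold. Suppose that $E$ is $C^2$ near $\cM$ and that, for all $x\in\cM$ and all unit vectors $v\in T_x\cM$,
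\[
\|DE(x)\|_{\rm op}\le J,\qquad\|D^2E(x)\|_{\rm op}\le H,\qquad\bigl|\|DE(x)v\|^2-1\bigr|\le\delta .
\]
Then, with $\kappa:=H+(1+J)/\rho_\cM$,
\[
\mathcal E(\tau)\le C_L\bigl(\fm^2\delta+\fm^3\kappa^2\tau\bigr).
\]
\end{corollary}

Here $\delta$ bounds the tangential distortion on all of $\cM$, while \eqref{eq:old} uses its value at the center of the ball. Theorem~\ref{thm:main} also implies that one-point bound, with no additional hypothesis.

\begin{corollary}[\textbf{Dimension-Free Local Bound}]\label{cor:local}
Let $x_0\in\cM$ and $\supp\mu\subset\cM\cap B(x_0,r\sqrt\tau)$. Let $E$ be $C^2$ near the segments from $x_0$ to $\supp\mu$, with $\|D^2E\|_{\rm op}\le H$ on them and $\|DE(x_0)\|_{\rm op}\le J$. Put $A=DE(x_0)|_{T_{x_0}\cM}$. Assume that $\delta_{x_0}:=\|A^\top A-I_m\|_{\rm op}\le1$ and $\frac12r^2\sqrt\tau\,(H+J/\rho_\cM)\le a_Z$. Then, with $\kappa$ as above,
\[
\mathcal E(\tau)\le C_{a_Z}(1+r^2)^2\bigl(\delta_{x_0}+r\kappa\sqrt\tau\bigr).
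\]
\end{corollary}

This is \cite[Corollary~B.11]{gu} with explicit dependence on $r$ and no dependence on $D$, $d$ or $m$.

\textbf{Geometric Interpretation.}
These results refine the four penalties identified in \cite{gu}.
\begin{itemize}[leftmargin=*,nosep]
\item \emph{Dimension gap.} The baseline $D-d$ is valid globally. It appears equally in $\tau\cI$ and $\tau^2\cR$, and by \eqref{eq:F01} it cancels from $\partial_\tau\MMSE$.
\item \emph{Tangential distortion.} Its cost is $\fm^2\delta$ at every noise level.
\item \emph{Encoder nonlinearity.} Bending that preserves lengths of curves costs $\fm^3H^2\tau$. Oscillations of amplitude $\epsilon$ cost at most a multiple of $\fm^{3/2}\epsilon/\sqrt\tau$, whatever their frequency.
\item \emph{Manifold curvature.} Its cost is also quadratic. Curvature displaces points from the tangent plane to first order, but changes their mutual distances only to second order.
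\end{itemize}

\section{Extremal Examples}\label{sec:sharp}

The bounds are attained by error-correcting codes near their decoding threshold. The next theorem is proved in Appendix~\ref{app:sharp}.

\begin{theorem}[\textbf{Sharpness}]\label{thm:sharp}
For each $n\ge0$ there are $c_n>0$ and $m_n$ with the following property. Let $\fm\ge m_n$ be an integer, $\beta\in(0,1/2]$ and $\tau>0$. In each of the four cases below there exist $\mu$ and $E$ that satisfy Assumption~\ref{ass:main}, with $L=2$ and this value of $\fm$, and for which
\[
\bigl|\cF_n(\mu,\tau)-\cF_n(\mu_Z,\tau)\bigr|\ge c_n\min\bigl\{\fm^{(n+3)/2}\beta,\ \fm^{(n+2)/2}\bigr\}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $D=d=\fm$ and $E=\theta\,\Id$, where $1-\beta\le\theta^2\le1$.
\item The hypotheses of Corollary~\ref{cor:rough} hold with $\delta=0$ and $\epsilon\le2\beta\sqrt{\fm\tau}$.
\item The hypotheses of Corollary~\ref{cor:curved} hold with $\cM$ flat, $\delta=0$ and $\fm\tau H^2\le C\beta$.
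\item The hypotheses of Corollary~\ref{cor:curved} hold with $E$ linear, $J\le\sqrt2$, $\delta=0$ and $\fm\tau/\rho_\cM^2\le C\beta$.
\end{enumerate}
Here $C$ is an absolute constant.
\end{theorem}

In case (a) one may take $\eta=\beta$, so both \eqref{eq:stab} and \eqref{eq:size} are optimal for every $n$. In particular, the best constant in $\mathcal E\le C_m\delta$ for linear encoders on $\R^m$ has order $m^2$. Cases (b)--(d) show that the remaining terms are optimal as functions of the effective dimension. The manifolds in (c) and (d) have dimension much larger than $\fm$.

Two simpler examples show the limits of what can be proved.

\begin{remark}[Folding]\label{rem:fold}
Corollary~\ref{cor:curved} fails without \eqref{eq:coarse}. Take $\tau=1$, $E(x)=\kappa^{-1}(\cos\kappa x,\sin\kappa x)$ on $\R$, and $\mu$ uniform on $\{0,2\pi/\kappa+1\}$. Then $\delta=0$ and $\dim_K\le2$. For a two-point law, $\cF_1=\EE[V^2-2V]$, where $V$ is the posterior variance. As $\kappa\to0$, the data points separate, so $\cF_1(\mu,1)\to0$. The distance between the latent points tends to $1$. At that distance $0<V\le1/4$, so $\cF_1(\mu_Z,1)$ has a negative limit.
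\end{remark}

\begin{remark}[Relative deviation in full dimension]
When $m=d=D$, the bound $\cD_\cR\le C_m\delta$ cannot hold for all compactly supported $\mu$ and all $\tau$. Let $\mu$ be uniform on $\{1,\dots,N\}\subset\R$, so that $\tau^2\cR(\mu_\tau)=\EE(1-\Var(G\mid Y))^2$. Put
\[
\vartheta_\tau(y)=\sum_{j\in\mathbb Z}\phi_\tau(y-j)=1+2\sum_{j\ge1}e^{-2\pi^2j^2\tau}\cos(2\pi jy).
\]
As $N\to\infty$, the distance from $X$ to the endpoints diverges in probability, and $\Var(G\mid Y)$ stays bounded in $L^4$. Hence $\tau^2\cR(\mu_\tau)$ tends to $q(\tau)=\tau^2\int_0^1((\log\vartheta_\tau)'')^2\vartheta_\tau$. This limit is positive and is $O(\tau^2e^{-4\pi^2\tau})$ as $\tau\to\infty$. By \eqref{eq:scale}, a uniform bound for $E=\Id/\sqrt2$ would give $q(\tau)\le Cq(2\tau)$ for all $\tau$, contradicting this decay.
\end{remark}

\section{Conclusions}

The effect of an encoder on FI and FIR is controlled by how it distorts distances near the single length $\sqrt{\fm\tau}$. This gives global stability bounds that are free of the ambient dimensions, quadratic in curvature, and optimal in the effective dimension.

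Our results concern population quantities and do not address the training of a score network. We have not optimized the constants $C_{n,L}$ or the factor $(1+\sigma^2/\tau)^2$ in Corollary~\ref{cor:linear}. Both $\dim_K$ and $\eta$ are defined from pairwise distances, without a trained model. How well they can be estimated from samples is left open.

\begin{thebibliography}{99}\small
\bibitem{al24} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664, 2024.
\bibitem{al26} G.~Aishwarya and D.~Li. Gaussian convolution, internal energies, and the Kneser--Poulsen conjecture. arXiv:2609.07041, 2026.
\bibitem{bc} K.~Bezdek and R.~Connelly. Pushing disks apart: the Kneser--Poulsen conjecture in the plane. \emph{J. Reine Angew. Math.} 553, 2002.
\bibitem{bpy} A.~Bhattacharya, D.~Pati and Y.~Yang. Bayesian fractional posteriors. \emph{Ann. Statist.} 47, 2019.
\bibitem{blw} J.-D.~Boissonnat, A.~Lieutier and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
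\bibitem{ccdr} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{dytso} A.~Dytso, R.~Bustin, D.~Tuninetti, N.~Devroye, H.~V.~Poor and S.~Shamai. On communication through a Gaussian channel with an MMSE disturbance constraint. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{fournie} E.~Fourni\'e, J.-M.~Lasry, J.~Lebuchoux, P.-L.~Lions and N.~Touzi. Applications of Malliavin calculus to Monte Carlo methods in finance. \emph{Finance Stoch.} 3, 1999.
\bibitem{gj} Y.~Gao and Y.~Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
\bibitem{gu} J.~Gu, M.~Mardani, W.~Lee, D.~Zou and G.~Lerman. Understanding latent diffusability via Fisher geometry. arXiv:2604.02751, 2026.
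\bibitem{gt} F.~Guerra and F.~L.~Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} 230, 2002.
\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{gwsv} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{nsw} P.~Niyogi, S.~Smale and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
\bibitem{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{ppv} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56, 2010.
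\bibitem{rombach} R.~Rombach, A.~Blattmann, D.~Lorenz, P.~Esser and B.~Ommer. High-resolution image synthesis with latent diffusion models. \emph{CVPR}, 2022.
\bibitem{skorokhodov} I.~Skorokhodov et al. Improving the diffusability of autoencoders. \emph{ICML}, 2025.
\bibitem{zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:related} describes earlier work and the origin of our tools. Appendix~\ref{app:proofs} proves the results in the order in which they were stated.

\section{Related Works}\label{app:related}

The closest work is \cite{gu}, which introduced the problem, the baseline $D-d$ and the geometric parameters used here. Its proof compares two Gaussian mixtures whose centers are close point by point, using Pinsker's inequality and a uniform bound on the posterior covariance. Both steps rely on the data lying in a small ball.

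Aishwarya and Li \cite{al24,al26} proved that a $1$-Lipschitz map cannot increase the entropy of a Gaussian-smoothed law, and extended this to other integral functionals. They use a classical lifting to a higher-dimensional space \cite{bc} and express the derivative along the lifting as a posterior covariance. Lemma~\ref{lem:interp} is a form of this idea, written as a Gaussian interpolation in the style of \cite{gt}. Their results are one-sided comparisons, which do not control derivatives in $\tau$.

Smoothness of the MMSE in the noise level goes back to \cite{gwsv}. Gao and Jiao \cite{gj} recently showed that the largest value of $\EE\|\Cov(G\mid Y)\|_F^2=\cF_1-2\cF_0$ over laws on $\R^k$ has order $k^{3/2}$, improving the $O(k^2)$ bound of \cite{dytso}. The case $n=1$ of \eqref{eq:size}, with the ambient dimension in place of $\fm$, is therefore due to them, as is its optimality. They also show that $k^{-1/2}$ is the natural relative scale of variation in the noise level, and exhibit codebooks with a transition of that width. Bounds on the denoising error through a covering dimension appear in \cite[Proposition~E.8]{ccdr}; applied directly to $\cF_1$, they give the square of that dimension. These results concern a single distribution and do not compare it with a nonlinear encoding.

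Lemma~\ref{lem:denoiser} adapts the standard contraction argument for fractional posteriors \cite{zhang,bpy}. Writing a parameter derivative as an expectation against a Gaussian divergence is a standard device of Malliavin calculus \cite{fournie}. To our knowledge, its use with a smoothed denoiser to obtain intrinsic bounds on the law of posterior samples (Lemma~\ref{lem:replica}) is new. Our lower bounds start from Shannon's random coding argument with its square-root error term; see \cite{ppv}.

\section{Supplementary Derivations and Proofs}\label{app:proofs}

\subsection{Results Used from the Literature}

\textbf{Manifolds of Positive Reach.}
Let $P_x$ be the orthogonal projection onto $T_x\cM$, and write $\rho=\rho_\cM$. For $x,x'\in\cM$:
\begin{enumerate}[label=(R\arabic*),leftmargin=*,nosep]
\item $\|(I-P_x)(x'-x)\|\le\|x-x'\|^2/(2\rho)$, and the reach is the largest $\rho$ for which this holds for all pairs \cite[Theorem~4.18]{federer}.
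\item $\|P_x-P_{x'}\|_{\rm op}\le\|x-x'\|/\rho$ \cite{blw}.
\item If $\|x-x'\|\le\rho/2$, then $x$ and $x'$ are joined by a unit-speed geodesic $\zeta$ of length at most $2\|x-x'\|$, with $\|\ddot\zeta\|\le1/\rho$ \cite{nsw,blw}.
\end{enumerate}

\textbf{Meyer's Inequalities.}
Let $\gamma$ be the standard Gaussian measure on $\R^k$. Set $\|f\|_{j,p}=\sum_{i\le j}\|\nabla^if\|_{L^p(\gamma)}$, with the Frobenius norm on tensors. For a vector field $u(g)$, let $\nabla^*u=g\cdot u-\divr u$. Let $\mathsf N=\nabla^*\nabla$ act on each component. For $1<p<\infty$, $j\ge0$ and smooth $u:\R^k\to\R^k$ with polynomially bounded derivatives,
\begin{equation}\label{eq:meyer}
\|\nabla^*u\|_{j,p}\le C_{j,p}\|u\|_{j+1,p},\qquad\|\mathsf Nu\|_{j,p}\le C_{j,p}\|u\|_{j+2,p}.
\end{equation}
See \cite[Theorem~1.5.1 and Proposition~1.5.7]{nualart}. These inequalities hold for Hilbert-valued maps on infinite-dimensional Gaussian space, so $C_{j,p}$ does not depend on $k$.

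\subsection{Proof of Proposition~\ref{prop:dim}}\label{app:dim}

For (a), note that $\Theta^\mu_{K\tau}\le1$. On the support, $\Theta^\mu_{\tau/K}(x)$ is at least $e^{-4Kr^2}$ in the first case and at least $\mu(\{x\})$ in the second.

For (b) and (c), put $S=\supp\mu$ and $r_0^2=m\tau/K$. Let $\mathcal P$ be a maximal subset of $S$ whose pairwise distances exceed $r_0$, and let $n_a(R)=\#(\mathcal P\cap B(a,R))$.

\textbf{Step 1: Reduction to counting.}
Suppose that, for some $Q\ge1$,
\begin{equation}\label{eq:count}
n_a(R)\le Q\,(5R/r_0)^m\,e^{R^2/(8K\tau)}\qquad(a\in S,\ R\ge r_0).
\end{equation}
We claim that $\dim_K(\mu,\tau)\le c_Km+\log Q$. Partition $S$ into Borel cells $A_z\subset B(z,r_0)$, $z\in\mathcal P$. For $x\in A_z$ we have $\Theta^\mu_{\tau/K}(x)\ge e^{-4m}\mu(A_z)$ and $\|x-a\|^2\ge\frac12\|z-a\|^2-r_0^2$. Summing over the cells of positive mass gives
\[
\int\frac{\Theta^\mu_{K\tau}}{\Theta^\mu_{\tau/K}}\,d\mu
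\le e^{5m}\sup_{a\in S}\sum_{z\in\mathcal P}e^{-\|z-a\|^2/(2K\tau)}
=e^{5m}\sup_{a\in S}\int_0^\infty n_a\bigl(\sqrt{2K\tau s}\bigr)e^{-s}\,ds .
\]
Apply $u\le e^{u^2/2}$ with $u=R/(2Kr_0)$. Then \eqref{eq:count} yields $n_a(R)\le Q(10K)^me^{R^2/(4K\tau)}$ for $R\ge r_0$. This also holds for $R<r_0$, since $n_a(r_0)\le Q5^me^{m/8}$. The last integral is thus at most $2Q(10K)^m$. The claim follows from $\log20<3$.

\textbf{Step 2: Flat and doubling supports.}
Let $R\ge r_0$. In an $m$-dimensional subspace, comparing volumes gives $n_a(R)\le(1+2R/r_0)^m$. In the doubling case, $S\cap B(a,R)$ is covered by $(4R/r_0)^m$ balls of radius at most $r_0/2$, each containing at most one point of $\mathcal P$. In both cases \eqref{eq:count} holds with $Q=1$.

\textbf{Step 3: Manifolds.}
Let $b\in\cM$ and $x,x'\in\cM\cap B(b,\rho/4)$. By (R1) and (R2), $\|(I-P_b)(x-x')\|\le\frac12\|x-x'\|$. Hence $\|P_b(x-x')\|\ge\frac12\|x-x'\|$, and comparing volumes in $T_b\cM$ gives
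\[
n_b(R')\le(1+4R'/r_0)^m\qquad(R'\le\rho/4).
\]
This proves \eqref{eq:count} for $r_0\le R\le\rho/4$. Now let $R\ge r_0$ and $u=4R/\rho>1$. The set $S\cap B(a,R)$ is covered by at most $N=\min\{N_0,(1+2u)^D\}$ balls of radius $\rho/4$ centered on $\cM$. Therefore $n_a(R)\le N(5R/r_0)^m$, and \eqref{eq:count} holds with $Q=N_0$. Moreover, $\log N\le2u^2\min\{D,\log N_0\}$. Under the stated condition on $\tau$, this is at most $R^2/(8K\tau)$, so \eqref{eq:count} holds with $Q=1$.\qed

\subsection{Proof of Theorem~\ref{thm:main} (Global Stability)}\label{app:main}

Let $X\sim\lambda$ take values in a Borel set $\Omega'$, and let $w:\Omega'\to\R^k$ be bounded and Borel. Put $Y=w(X)+\sqrt\tau G$. Given $Y$, let $X_1,X_2,\dots$ be independent samples from the posterior law of $X$. We write $\EE^w_\tau$ for the joint expectation. Each pair $(X_i,Y)$ has the same law as $(X,Y)$.

We first establish three lemmas. The first constructs a denoiser whose error is controlled by pairwise distances.

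\begin{lemma}[A denoiser from kernel masses]\label{lem:denoiser}
Let $\nu$ be a probability measure on $\R^k$, and put $h_\nu=\log(\Theta^\nu_{32}/\Theta^\nu_8)\ge0$. There is a Borel map $\Pi:\R^k\to\R^k$ such that, for all $z\in\R^k$ and $p\ge2$,
\[
\bigl(\EE\|\Pi(z+\sqrt2G)-z\|^p\bigr)^{2/p}\le C_p\bigl(1+h_\nu(z)\bigr).
\]
\end{lemma}

The second shows that any good denoiser at variance $2$ makes the law of $(X_1,X_2)$ vary slowly near variance $1$.

\begin{lemma}[Intrinsic smoothness of the posterior pair]\label{lem:replica}
For a Borel map $\Pi:\R^k\to\R^k$, let
\[
e_p=\bigl(\EE\|\Pi(w(X)+\sqrt2G)-w(X)\|^p\bigr)^{1/p}.
\]
Then, for $p\ge2$,
\begin{equation}\label{eq:pair}
\bigl(\EE^w_1\|w(X_1)-w(X_2)\|^p\bigr)^{1/p}\le2e_p .
\end{equation}
For every bounded Borel $\psi$, the function $\tau\mapsto\EE^w_\tau\psi(X_1,X_2)$ is smooth. For $n\ge0$ and $p_n=3(n+1)2^n$,
\begin{equation}\label{eq:replica}
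\Bigl|\partial_\tau^n\,\EE^w_\tau\psi(X_1,X_2)\big|_{\tau=1}\Bigr|
\le C_n(1+e_{p_n})^n\bigl(\EE^w_1|\psi(X_1,X_2)|^{3/2}\bigr)^{2/3}.
\end{equation}
The constant $C_n$ depends only on $n$.
\end{lemma}

The third gives an exact formula for the difference to be bounded. For $t\in[0,1]$, define
\[
w_t(x)=\bigl(\sqrt{1-t}\,x,\ \sqrt t\,E(x)\bigr)\in\R^{D+d}.
\]

\begin{lemma}[Interpolation between data and latent channels]\label{lem:interp}
If $\Omega'\subset\R^D$ and $E(\Omega')$ are bounded, then
\[
\cF_n(E_\#\lambda,\tau)-\cF_n(\lambda,\tau)
=\frac{(-1)^n\tau^{n+1}}2\int_0^1\partial_\tau^{n+1}\Bigl[\frac1\tau\,\EE^{w_t}_\tau\Delta(X_1,X_2)\Bigr]dt .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:denoiser}]
Let $\Pi(y)$ be the mean of the probability measure proportional to $e^{-\|y-a\|^2/8}\,d\nu(a)$. Fix $z$, and write $v=a-z$ and $\xi_v=G\cdot v/\sqrt8$. At $y=z+\sqrt2G$, this measure is proportional to $e^{\xi_v-\|v\|^2/8}\,d\nu(a)$. By Jensen's inequality,
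\[
e^{\|\Pi(y)-z\|^2/32}\le\frac AB,\qquad
A=\int e^{\xi_v-3\|v\|^2/32}\,d\nu(a),\qquad B=\int e^{\xi_v-\|v\|^2/8}\,d\nu(a).
\]
Since $\EE e^{\xi_v}=e^{\|v\|^2/16}$, we have $\EE A=\Theta^\nu_{32}(z)$. Let $b$ be the mean of $v$ under $e^{-\|v\|^2/8}\,d\nu(a)/\Theta^\nu_8(z)$. Two further applications of Jensen's inequality give
\[
B\ge\Theta^\nu_8(z)\,e^{\xi_b},\qquad \tfrac3{32}\|b\|^2\le h_\nu(z).
\]
Consequently,
\[
\tfrac1{32}\|\Pi(y)-z\|^2\le h_\nu(z)+\log_+(A/\EE A)+|\xi_b| .
\]
By Markov's inequality, the middle term exceeds $s>0$ with probability at most $e^{-s}$. The variable $\xi_b$ is a centered Gaussian with variance at most $\frac43h_\nu(z)$. Taking $L^{p/2}$ norms proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Projecting $\Pi$ onto a ball containing $w(\Omega')$ does not increase $e_p$, so we may assume that $\Pi$ is bounded. We work with $\tau\in(1/2,3/2)$. Smoothness at other values of $\tau$ follows by rescaling $w$.

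\textbf{Step 1: Differentiation along a flow.}
With $G'$ a standard Gaussian vector, define
\[
c_\tau(y)=\EE\,\Pi\bigl(y+\sqrt{2-\tau}\,G'\bigr),\qquad
v=\tfrac12\bigl(y-c_\tau(y)\bigr),\qquad
\cV=\tau\partial_\tau+v\cdot\nabla_y .
\]
All derivatives of $c$ in $(\tau,y)$ are bounded. Put
\[
P(x)=\phi_\tau(y-w(x)),\qquad \bar P=\int P(x)\,d\lambda(x),\qquad
\Lambda(x)=\cV\log P(x)+\divr_yv,
\]
suppressing the arguments $(\tau,y)$. Call a Borel function $\Psi(x_1,\dots,x_j;\tau,y)$ \emph{tame} if it is smooth in $(\tau,y)$ and if it and each of its derivatives is bounded by a polynomial in $\|y\|$, uniformly in the other variables. The function $\Lambda$ is tame. Products and $\cV$ preserve tameness.

For tame $\Psi$, we have $\EE^w_\tau\Psi(X_1,\dots,X_j;\tau,Y)=\int F\,dy$, where
\[
F=\bar P^{\,1-j}\int\Psi\prod_{i\le j}P(x_i)\,d\lambda^{\otimes j}.
\]
Since $w$ is bounded, $F$ and its derivatives have Gaussian decay in $y$. We may therefore differentiate under the integral and add $\int\divr(vF)\,dy=0$. This gives $\tau\partial_\tau\int F\,dy=\int(\cV F+F\divr v)\,dy$. Now
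\[
\cV\log P(x_i)=\Lambda(x_i)-\divr v,\qquad
\cV\log\bar P=\frac1{\bar P}\int\Lambda P\,d\lambda-\divr v .
\]
When we expand $\cV F+F\divr v$ by the product rule, the coefficient of $\divr v$ is $-j+(j-1)+1=0$. Hence
\begin{equation}\label{eq:recursion}
\tau\partial_\tau\,\EE^w_\tau\Psi
=\EE^w_\tau\Bigl[\cV\Psi+\Psi\Bigl(\sum_{i\le j}\Lambda(X_i)-(j-1)\Lambda(X_{j+1})\Bigr)\Bigr].
\end{equation}
The function inside the expectation is again tame, so \eqref{eq:recursion} can be iterated. Start from $\Psi=\psi$, for which $\cV\psi=0$. For $n\ge1$, we find that $(\tau\partial_\tau)^n\EE^w_\tau\psi$ is a finite linear combination of terms
\begin{equation}\label{eq:terms}
\EE^w_\tau\Bigl[\psi(X_1,X_2)\prod_b(\cV^{a_b}\Lambda)(X_{i_b})\Bigr],\qquad a_b\ge0,\quad\sum_b(a_b+1)=n .
\end{equation}
The list of terms and their coefficients depend only on $n$.

\textbf{Step 2: Noise coordinates.}
Fix $x$. Change variables from $(\tau,y)$ to $(\tau,g)$ by $y=w(x)+\sqrt\tau g$, and set
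\[
u(\tau,g)=\tau^{-1/2}\bigl(c_\tau(w(x)+\sqrt\tau g)-w(x)\bigr).
\]
Then $\cV g=-g/2+v/\sqrt\tau=-u/2$ and $\divr_yv=(k-\divr_gu)/2$. Also, $\log P(x)=-\frac12\|g\|^2-\frac k2\log(2\pi\tau)$. In the new variables, therefore,
\begin{equation}\label{eq:coords}
\cV=\tau\partial_\tau-\tfrac12\,u\cdot\nabla_g,\qquad \Lambda=\tfrac12\nabla^*u .
\end{equation}
The dimension $k$ has cancelled. Next, $c$ solves the backward heat equation $\partial_\tau c=-\frac12\sum_i\partial_{y_i}^2c$. The chain rule then gives
\begin{equation}\label{eq:OU}
\tau\partial_\tau u=-\tfrac12u+\tfrac12(g\cdot\nabla_g)u-\tfrac12\sum_i\partial_{g_i}^2u=\tfrac12(\mathsf N-1)u .
\end{equation}

\textbf{Step 3: Sobolev bounds for $u$.}
Let $U(z)=\Pi(w(x)+z)-w(x)$ and $e_p(x)=(\EE\|U(\sqrt2G)\|^p)^{1/p}$, so that $\int e_p(x)^p\,d\lambda(x)=e_p^p$. We have $u(1,g)=\EE\,U(g+G')$. For a multi-index $\alpha$, it follows that
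\[
\partial^\alpha u(1,g)=\EE\bigl[U(g+G')\,\mathrm{He}_\alpha(G')\bigr],
\]
where the Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal in $L^2(\gamma)$. By Bessel's inequality,
\[
\|\nabla^ju(1,g)\|^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\|\partial^\alpha u(1,g)\|^2\le j!\;\EE\|U(g+G')\|^2 .
\]
For $p\ge2$, Jensen's inequality now yields
\begin{equation}\label{eq:bessel}
\|\nabla^ju(1,\cdot)\|_{L^p(\gamma)}\le\sqrt{j!}\;e_p(x).
\end{equation}
The case $j=0$ gives $\EE^w_1\|c_1(Y)-w(X_i)\|^p\le e_p^p$. The triangle inequality then proves \eqref{eq:pair}.

\textbf{Step 4: Bounds for $\cV^a\Lambda$.}
For a function $f(\tau,g)$ and $p\ge2$, define
\[
[f]_{j,p}=\sum_{a+i\le j}\bigl\|\nabla_g^i(\tau\partial_\tau)^af\big|_{\tau=1}\bigr\|_{L^p(\gamma)} .
\]
By \eqref{eq:OU}, $(\tau\partial_\tau)^au=2^{-a}(\mathsf N-1)^au$. Thus \eqref{eq:meyer} and \eqref{eq:bessel} give $[u]_{j,p}\le C_{j,p}\,e_p(x)$. Since $\nabla^*$ commutes with $\tau\partial_\tau$, \eqref{eq:coords} and \eqref{eq:meyer} also give $[\Lambda]_{j,p}\le C_{j,p}\,e_p(x)$.

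Contracting two tensors along one shared index produces a tensor whose Frobenius norm is at most the product of their norms. The Leibniz rule, H\"older's inequality and \eqref{eq:coords} therefore imply
\[
[\cV f]_{j,p}\le C_j\bigl(1+[u]_{j,2p}\bigr)[f]_{j+1,2p}.
\]
By induction on $a$, simultaneously for all $j$ and $p$,
\begin{equation}\label{eq:weights}
[\cV^a\Lambda]_{j,p}\le C_{a,j,p}\bigl(1+e_{2^ap}(x)\bigr)^{a+1}.
\end{equation}
None of these constants depends on $k$.

\textbf{Step 5: Conclusion.}
Let $n\ge1$ and $a<n$; the case $n=0$ is immediate. Given $X_i=x$, the variable $Y-w(x)$ has law $\gamma$ under $\EE^w_1$. Apply \eqref{eq:weights} with $j=0$ and $p=3n$, and integrate over $x$. Both $3n2^a$ and $3n(a+1)$ are at most $p_n$, so
\[
\bigl(\EE^w_1|(\cV^a\Lambda)(X_i)|^{3n}\bigr)^{1/(3n)}\le C_n(1+e_{p_n})^{a+1}.
\]
The product in \eqref{eq:terms} has at most $n$ factors, so its $L^3$ norm is at most $C_n(1+e_{p_n})^n$. H\"older's inequality proves \eqref{eq:replica} with $(\tau\partial_\tau)^n$ in place of $\partial_\tau^n$. Finally, $\tau^n\partial_\tau^n$ is a fixed linear combination of the operators $(\tau\partial_\tau)^j$ with $j\le n$.
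\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
For $a,b\ge0$, let $Y_a=\sqrt a\,X+G$ and $Y'_b=\sqrt b\,E(X)+G'$, with independent noises. Let $\Phi(a,b)$ be the mutual information of $X$ and $(Y_a,Y'_b)$. Apply the chain rule for mutual information, and then the I-MMSE identity conditionally on $Y'_b$ or on $Y_a$. This gives
\begin{align*}
\partial_a\Phi&=\tfrac12\EE\Tr\Cov(X\mid Y_a,Y'_b)=\tfrac14\EE\|X_1-X_2\|^2,\\
\partial_b\Phi&=\tfrac12\EE\Tr\Cov(E(X)\mid Y_a,Y'_b)=\tfrac14\EE\|E(X_1)-E(X_2)\|^2,
\end{align*}
where $X_1,X_2$ are posterior samples given $(Y_a,Y'_b)$. Both derivatives are bounded, and they are continuous by dominated convergence. Integrating along $(a,b)=((1-t)/\tau,t/\tau)$ yields
\[
\MI(E_\#\lambda,\tau)-\MI(\lambda,\tau)=\frac1{4\tau}\int_0^1\EE^{w_t}_\tau\Delta(X_1,X_2)\,dt .
\]
By \eqref{eq:immse}, it remains to apply $2(-1)^n\tau^{n+1}\partial_\tau^{n+1}$ to both sides. Lemma~\ref{lem:replica}, rescaled and with $\Pi=\Id$, bounds each $\tau$-derivative of the integrand uniformly in $t$ and locally uniformly in $\tau$. We may thus differentiate under the integral.
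\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale both spaces so that $\tau=1$, and hence $\ell^2=\fm$. This leaves $\cF_n$, $\dim_{32L}$ and the hypotheses unchanged.

\textbf{Step 1: Denoisers along the interpolation.}
Put $h=\log(\Theta^\mu_{32L}/\Theta^\mu_{1/(32L)})\ge0$. By Definition~\ref{def:dim}, $\int e^h\,d\mu\le e^{\fm}$. Hence $\mu(h>\fm+s)\le e^{-s}$, and $\|h\|_{L^p(\mu)}\le C_p\fm$ for every finite $p$.

For $x,x'\in\Omega$, let $r_t^2=\|w_t(x)-w_t(x')\|^2=(1-t)r_X^2+tr_Z^2$. By \eqref{eq:coarse},
\begin{equation}\label{eq:rt}
r_X^2/L-\fm\le r_t^2\le Lr_X^2+L\fm .
\end{equation}
With $\nu_t=(w_t)_\#\mu$, it follows that for $x\in\Omega$,
\[
\Theta^{\nu_t}_{32}(w_t(x))\le e^{\fm/32}\,\Theta^\mu_{32L}(x),\qquad
\Theta^{\nu_t}_{8}(w_t(x))\ge e^{-L\fm/8}\,\Theta^\mu_{1/(32L)}(x).
\]
Thus $h_{\nu_t}(w_t(x))\le h(x)+L\fm$. Let $\Pi_t$ be the denoiser that Lemma~\ref{lem:denoiser} provides for $\nu_t$.

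\textbf{Step 2: Bounds for truncated measures.}
Let $\lambda_j$ be $\mu$ conditioned on $\Omega'=\Omega\cap B(0,j)$, with $j$ so large that $\lambda_j\le2\mu$. By \eqref{eq:coarse}, $E(\Omega')$ is bounded. Apply Lemma~\ref{lem:replica} with $\lambda=\lambda_j$, $w=w_t$ and $\Pi=\Pi_t$. By Step~1,
\[
e_p\le C_{p,L}\sqrt{\fm},
\]
uniformly in $j$ and $t$. By \eqref{eq:pair} and \eqref{eq:rt}, both $\|w_t(X_1)-w_t(X_2)\|$ and $\|X_1-X_2\|$ have $L^p$ norm at most $C_{p,L}\sqrt{\fm}$ under $\EE^{w_t}_1$. Since $X_1\sim\lambda_j$, condition~\eqref{eq:eta} and H\"older's inequality give
\[
\|\Delta(X_1,X_2)\|_{L^{3/2}}\le\|\eta(X_1)\|_{L^2}\,\Bigl\|\fm+\frac{\|X_1-X_2\|^4}{\fm}\Bigr\|_{L^6}\le C_L\,\fm\,\|\eta\|_{L^2(\mu)} .
\]
Use \eqref{eq:replica} with $\psi=\Delta$ for the derivatives of order at most $n+1$. Lemma~\ref{lem:interp} then yields
\[
|\cF_n(\lambda_j,1)-\cF_n(E_\#\lambda_j,1)|\le C_{n,L}\,\fm^{(n+1)/2}\cdot\fm\,\|\eta\|_{L^2(\mu)} .
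\]
Next, by \eqref{eq:immse},
\begin{equation}\label{eq:Fpair}
\cF_n(w_\#\lambda_j,\tau)=\frac{(-\tau)^{n+1}}2\,\partial_\tau^n\Bigl[\frac1{\tau^2}\,\EE^w_\tau\|w(X_1)-w(X_2)\|^2\Bigr].
\end{equation}
Take $w=w_0$ and $w=w_1$ in this identity and apply \eqref{eq:replica}. Both $|\cF_n(\lambda_j,1)|$ and $|\cF_n(E_\#\lambda_j,1)|$ are then at most $C_{n,L}\fm^{n/2}\cdot\fm$.

\textbf{Step 3: Removing the truncation.}
Let $(\nu^j,\nu)$ be either $(\lambda_j,\mu)$ or $(E_\#\lambda_j,\mu_Z)$, and let $k$ be the corresponding ambient dimension. Then $\nu^j\le2\nu$ and $\nu^j\to\nu$ in total variation. The smoothed densities $p^j_\tau$ and their gradients converge pointwise. By the Cauchy--Schwarz inequality,
\[
\frac{\|\nabla p^j_\tau(y)\|^2}{p^j_\tau(y)}\le\frac2{\tau^2}\int\|y-a\|^2\phi_\tau(y-a)\,d\nu(a),
\]
and the right side is integrable in $y$. Hence $\cI(\nu^j_\tau)\to\cI(\nu_\tau)$ for every $\tau>0$.

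By \eqref{eq:Fpair}, \eqref{eq:scale} and Lemma~\ref{lem:replica} with $\Pi=\Id$, we have $|\cF_q(\nu^j,\tau)|\le C_{q,k}$ for all $q$, $j$ and $\tau$. The Arzel\`a--Ascoli theorem now shows that $\cI(\nu_\tau)$ is smooth in $\tau$ and that all $\tau$-derivatives converge. Letting $j\to\infty$ in Step~2 proves \eqref{eq:stab} and \eqref{eq:size}. The last two assertions follow from \eqref{eq:F01}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:linear}--\ref{cor:local}}\label{app:cor}

We repeatedly use the inequality $r_X^2\le\frac12(\ell^2+r_X^4/\ell^2)$.

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Each of $\mu$ and $\mu_Z$ lies in an $m$-dimensional subspace and in a ball of radius $\sqrt2R$. By Proposition~\ref{prop:dim}, both satisfy $\dim_{32}\le\dim_{64}\le Cm_*$. If $\delta\le1/2$, apply \eqref{eq:stab} with $L=2$ and $\eta=\delta$. If $\delta>1/2$, apply \eqref{eq:size} to each measure separately, with the identity encoder. In both cases, $\mathcal E(\tau)\le Cm_*^2\delta$.

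\emph{Case $m=d=D$.}
The mean trace of the Hessian of the log-density is $-\cI$. The Cauchy--Schwarz and Cram\'er--Rao inequalities therefore give
\[
\cR(\mu_{Z,\tau})\ge\frac{\cI(\mu_{Z,\tau})^2}m\ge\frac m{(\tau+2\sigma^2)^2}.
\]
The claim follows from $\cD_\cR=\mathcal E/(\tau^2\cR(\mu_{Z,\tau}))$.

\emph{Case $m<d\le D$.}
Put $q_X=\cF_1(\mu,\tau)+m$ and $q_Z=\cF_1(\mu_Z,\tau)+m$. These are the values of $\tau^2\cR$ computed inside the two subspaces, so they are nonnegative. With $\alpha=(d-m)/(D-m)$,
\[
\cD^{\rm sc}_\cR=\frac{|q_Z-\alpha q_X|}{q_Z+d-m}
\le\frac{(1-\alpha)q_Z+\alpha\,\mathcal E}{q_Z+d-m}
\le1-\alpha+\frac{\alpha\,\mathcal E}{d-m}=\frac{D-d+\mathcal E}{D-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
The hypotheses give $r_Z\le\frac32r_X+\ell$ and $r_X\le2r_Z+2\ell$. Hence \eqref{eq:coarse} holds with $L=9$, for which $32L=288$. Moreover,
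\[
|\Delta|\le(\delta r_X+\epsilon)\bigl(\tfrac52r_X+\ell\bigr)
\le5\Bigl(\delta+\frac\epsilon\ell\Bigr)(r_X^2+\ell^2)
\le8\Bigl(\delta+\frac\epsilon\ell\Bigr)\Bigl(\ell^2+\frac{r_X^4}{\ell^2}\Bigr).
\]
Apply Theorem~\ref{thm:main} with $\eta=8(\delta+\epsilon/\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curved}]
We may assume that $\Omega\subset\cM$. Every $C^2$ curve $f$ on $[0,s]$ satisfies
\[
\|f(s)-f(0)\|^2=s\int_0^s\|\dot f\|^2-\frac12\int_0^s\!\!\int_0^s\|\dot f(a)-\dot f(b)\|^2\,da\,db .
\]
The subtracted term lies between $0$ and $\frac1{12}s^4\sup\|\ddot f\|^2$.

Suppose first that $r_X\le\rho_\cM/2$. Let $\zeta$ be the geodesic from (R3), of length $s\le2r_X$. The curves $\zeta$ and $E\circ\zeta$ have accelerations at most $1/\rho_\cM$ and $H+J/\rho_\cM$, both of which are at most $\kappa$. Their squared speeds differ by at most $\delta$. Applying the identity to both curves gives
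\[
|\Delta|\le\delta s^2+\tfrac1{12}\kappa^2s^4\le4\delta r_X^2+\tfrac43\kappa^2r_X^4 .
\]
If instead $r_X>\rho_\cM/2$, then $4\kappa^2r_X^2\ge1$, and \eqref{eq:coarse} gives
\[
|\Delta|\le L(\ell^2+r_X^2)\le4L\kappa^2r_X^2(\ell^2+r_X^2)\le6L\kappa^2(\ell^4+r_X^4).
\]
In both cases \eqref{eq:eta} holds with $\eta=2\delta+6L\kappa^2\ell^2$. Since $\ell^2=\fm\tau$, Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Take $L=5+8a_Z^2$ and $\fm=1+128Lr^2$. Then $\fm\ge\dim_{32L}(\mu,\tau)$ by Proposition~\ref{prop:dim}(a). On the support, $r_X\le2r\sqrt\tau\le\ell$. As in \cite{gu}, Taylor's theorem and (R1) give
\[
\|(I-P_{x_0})(x-x_0)\|\le\frac{r^2\tau}{2\rho_\cM},\qquad
\|E(x)-E(x_0)-AP_{x_0}(x-x_0)\|\le\frac{r^2\tau}2\Bigl(H+\frac J{\rho_\cM}\Bigr).
\]
The second bound implies $r_Z\le2(\sqrt2r+a_Z)\sqrt\tau$. Hence $r_Z^2\le(L-1)\ell^2$, and \eqref{eq:coarse} holds. Since $|\|Av\|-\|v\||\le\delta_{x_0}\|v\|$ for tangent vectors $v$, the two bounds also give
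\[
|r_Z-r_X|\le2r\sqrt\tau\,\delta_{x_0}+r^2\tau\kappa\le\ell\bigl(\delta_{x_0}+r\kappa\sqrt\tau\bigr).
\]
As $r_X+r_Z\le2\sqrt L\,\ell$, Theorem~\ref{thm:main} applies with $\eta=2\sqrt L\,(\delta_{x_0}+r\kappa\sqrt\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} (Sharpness)}\label{app:sharp}

It suffices to construct the examples for some $\tau\in[1/4,1/2]$, because a common rescaling of both spaces then gives any prescribed $\tau$. Let $N=2^{\fm}$ with $\fm\ge4$. Each measure below is uniform on $N$ points $x_1,\dots,x_N$. By Proposition~\ref{prop:dim}(a), it satisfies $\dim_K\le1+\fm\log2\le\fm$ for all $K$ and $\tau$.

\textbf{Step 1: Two codebooks whose information curves nearly have a corner.}
In the \emph{Gaussian codebook}, the $x_j$ are independent standard Gaussian vectors in $\R^{\fm}$, and we set $q=\phi_{1+\tau}$. In the \emph{orthogonal codebook}, the $x_j$ are the standard basis vectors of $\R^N$ multiplied by $R_0$, where $R_0^2=\frac23\fm\log2$, and we set $q=\phi_\tau$. Let
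\[
Y=x_1+\sqrt\tau G,\qquad \iota_j=\log\frac{\phi_\tau(Y-x_j)}{q(Y)} .
\]
Expectations in this step include the choice of codebook. In both cases, $\EE[e^{\iota_j}\mid\iota_1]=1$ for $j\ne1$. Direct Gaussian calculations give $\EE\iota_1=\fm\,b(\tau)$, where
\[
b(\tau)=\tfrac12\log(1+1/\tau)\quad\text{(Gaussian)},\qquad b(\tau)=\frac{\log2}{3\tau}\quad\text{(orthogonal)}.
\]
The variance of $\iota_1$ is $\fm/(1+\tau)$ and $R_0^2/\tau$, respectively. Both are at most $2\fm$ for $\tau\in[1/4,1/2]$.

Let $\bar\MI(\tau)$ be the average of $\MI(\mu,\tau)$ over the codebook. By symmetry and the conditional Jensen inequality,
\[
\bar\MI=-\EE\log\Bigl(\frac1N\sum_je^{\iota_j-\iota_1}\Bigr)
\ge-\EE\log\Bigl(\frac1N+e^{-\iota_1}\Bigr)
\ge\EE\min\{\log N,\iota_1\}-\log2 .
\]
Conversely, $\bar\MI\le\log N$. Also $\bar\MI\le\EE\iota_1$, because $\EE\iota_1-\bar\MI$ is the mean relative entropy of $\mu_\tau$ with respect to $q$. Together with the variance bound, this proves
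\begin{equation}\label{eq:corner}
|\bar\MI(\tau)-\fm f(\tau)|\le3\sqrt{\fm}\quad\text{on }[1/4,1/2],\qquad f:=\min\{\log2,b\}.
\end{equation}
For both codebooks, $f=\log2$ on $[1/4,1/3]$ and $f'\le-1/2$ on $(1/3,1/2]$.

\textbf{Step 2: Finite differences.}
Put $s=12\cdot2^{n+2}/\sqrt{\fm}$ and $\tau_j=1/3+(j-n-1)s$ for $0\le j\le n+2$. For large $\fm$, these nodes lie in $[1/4,1/2]$. Only the last node exceeds $1/3$. The forward difference of $\fm f$ of order $n+2$ on these nodes is therefore at most $-\fm s/2$. By \eqref{eq:corner}, that of $\bar\MI$ is at most $-\fm s/4$. Fix a codebook for which the same is true of $\MI=\MI(\mu,\cdot)$.

A difference of order $n+2$ is the difference of two differences of order $n+1$. By the mean value theorem for finite differences, there are $\xi<\xi'$ in $[\tau_0,\tau_{n+2}]$ such that
\[
\bigl|\MI^{(n+1)}(\xi)-\MI^{(n+1)}(\xi')\bigr|\ge\frac{\fm}{4s^n}=c_n\fm^{(n+2)/2}.
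\]
Recall that $\cF_n=2(-1)^n\tau^{n+1}\MI^{(n+1)}$. By \eqref{eq:size}, $|\MI^{(n+1)}|\le C_n\fm^{(n+2)/2}$ on $[1/4,1/2]$. Since $\xi'-\xi\le C_n/\sqrt{\fm}$, the variation of the factor $\tau^{n+1}$ contributes at most $C_n\fm^{(n+1)/2}$. For large $\fm$, we conclude that
\[
|\cF_n(\mu,\xi)-\cF_n(\mu,\xi')|\ge c_n\fm^{(n+2)/2}.
\]

\textbf{Step 3: A dilation with small distortion.}
Divide $[\xi,\xi']$ into at most $1+C_n/(\beta\sqrt{\fm})$ intervals $[\tau,\tau']$ with $\tau'/\tau\le1+\beta$. On one of them, $\cF_n(\mu,\cdot)$ changes by at least $c_n\fm^{(n+2)/2}\min\{1,\beta\sqrt{\fm}\}$. Put $\theta=\sqrt{\tau/\tau'}$, so that $1-\beta\le\theta^2\le1$. By \eqref{eq:scale},
\begin{equation}\label{eq:dilation}
\bigl|\cF_n(\mu,\tau)-\cF_n((\theta\,\Id)_\#\mu,\tau)\bigr|\ge c_n\min\bigl\{\fm^{(n+3)/2}\beta,\ \fm^{(n+2)/2}\bigr\}.
\end{equation}
The Gaussian codebook proves (a). For the orthogonal codebook and $E=\theta\,\Id$, we have $|r_Z-r_X|\le\sqrt2\,\beta R_0\le2\beta\sqrt{\fm\tau}$ on the support. This proves (b).

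\textbf{Step 4: Realizing the dilation by bending.}
Use the orthogonal codebook. Put $a=R_0/(2\pi)$, and define $W:\R^N\to\mathbb C^{2^N}\cong\R^{2^{N+1}}$ by
\[
W(x)=a\,2^{-N/2}\bigl(e^{\mathrm i\,\omega\cdot x/a}\bigr)_{\omega\in\{-1,1\}^N}.
\]
For unit vectors $v,v'$ and uniformly distributed $\omega$,
\[
\|DW(x)v\|^2=\EE(\omega\cdot v)^2=1,\qquad
\|D^2W(x)[v,v']\|^2=a^{-2}\,\EE(\omega\cdot v)^2(\omega\cdot v')^2\le3a^{-2}.
\]
Moreover, $W(x_j)=W(0)$ for every $j$. Define
\[
E(x)=\bigl(\theta x,\ \sqrt{1-\theta^2}\,W(x)\bigr)\qquad\text{on }\cM=\R^N .
\]
This encoder has zero tangential distortion, satisfies $\frac12r_X^2\le r_Z^2\le r_X^2$, and admits $H=\sqrt{3\beta}/a$. Hence $\fm\tau H^2\le C\beta$. On the codebook it agrees with $\theta\,\Id$ followed by an affine isometric embedding. Thus \eqref{eq:dilation} proves (c).

For (d), exchange the two spaces. The set $\cM'=E(\R^N)$ is the graph of $z\mapsto\sqrt{1-\theta^2}\,W(z/\theta)$, whose second derivative has norm at most $2H$. By Taylor's theorem and (R1), $\rho_{\cM'}\ge1/(2H)$. Take $E_\#\mu$ as the data law and $(z,z')\mapsto z/\theta$ as the encoder. This map is linear, has norm at most $\sqrt2$, and inverts $E$ on $\cM'$. It therefore has zero tangential distortion and satisfies \eqref{eq:coarse} with $L=2$. Again \eqref{eq:dilation} gives the lower bound.\qed

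\end{document}
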